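# Almost Surely Tight Pseudo-Valid Gomory Cuts for Rational Mixed-Integer Programs with Complete Recourse and Continuously Distributed Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-valid cutting planes convexify a two-stage mixed-integer stochastic program by means of cuts that need to be valid only on a grid of first-stage decisions. Their two-sided error bound requires the cuts to be tight, that is, exact on the grid. We study models with complete and sufficiently expensive recourse, an integer recourse matrix, rational costs, and a random right-hand side. We construct tight cuts on every grid whose spacing satisfies a divisibility condition and exceeds a threshold that is polynomial in the number of variables and the largest basis determinant. The divisibility condition is necessary if all cost vectors are to be covered. Our main result is that iterated mixed-integer Gomory cuts suffice on these grids. If the right-hand side has a density, then with probability one a finite sequence of such cuts is exact at all grid points simultaneously. For densities of bounded variation, the length of the sequence has an exponential tail, and superexponential decay is impossible in general. We also show that a rational mixed-integer program whose continuous columns have full row rank is solved by finitely many Gomory cuts whenever its value is finite and its right-hand side avoids a locally finite family of hyperplanes. Our constants depend on the second-stage data and may be very large.

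**Keywords:** stochastic programming • integer programming • Gomory cuts • split rank • convex approximations

## 1. Introduction

Planning under uncertainty often involves corrective actions that are partly discrete, such as opening a shift or dispatching a vehicle. The resulting two-stage mixed-integer stochastic programs (MISPs) have nonconvex objectives. Cutting planes offer a way to replace their second stage by a linear program. For pure integer recourse, Gade et al. (2014) and Zhang and Küçükyavuz (2014) obtain finitely convergent methods from Gomory cuts.

Romeijnders and van der Laan (2020) introduce *pseudo-valid* cuts, which are affine in the first-stage decisions and are required to be valid only on a grid. They prove that the resulting convex approximation is accurate for dispersed distributions, provided that the cuts are *tight*, meaning that they reproduce the second-stage costs on the grid. They exhibit tight cuts for simple and totally unimodular integer recourse and for a nurse scheduling model. For general MISPs, they derive pseudo-valid mixed-integer Gomory cuts, which come with a one-sided guarantee only. This leaves two questions. Does every MISP have tight cuts? If so, can Gomory cuts provide them?

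The second question faces a classical obstacle. The finiteness proof of Gomory (1960) needs an integer-valued objective, and Cook et al. (1990) give a three-variable problem that no finite sequence of split cuts, and hence of Gomory cuts, can solve. With rational data, integrality of the optimal value can be restored by scaling. This remedy is unavailable for a continuously distributed right-hand side. Split closures are known to converge in the limit (Owen and Mehrotra 2001, Del Pia and Weismantel 2012), and inequalities of infinite split rank have been characterized geometrically (Dey and Louveaux 2011, Basu et al. 2012, Del Pia 2012). Bhardwaj and Narayanan (2026) study split cuts when the number of integer variables is fixed. To our knowledge, it has not been determined how often the obstacle occurs as the right-hand side varies. We show that it occurs with probability zero, and we bound the number of cuts by the logarithm of the inverse distance to an explicit exceptional set.

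The first question is related to recent work on pure integer programs. Following Cslovjecsek et al. (2024), Eisenbrand and Rothvoss (2025) prove that the integer hull depends affinely on the right-hand side within suitable residue classes. This yields tight cuts for pure integer recourse. Ligthart (2026) shortens the period and covers separable convex objectives. Combined with Koutecký et al. (2026), his argument gives, for an $m\times n$ matrix, a period of order $mn$ times the least common multiple of the basis determinants. We use a different argument, which allows continuous variables and real right-hand sides, gives the cuts explicitly, and replaces the factor $mn$ by an additive term.

Our contributions are listed below. The first three assume complete and sufficiently expensive recourse, an integer recourse matrix, and rational costs.

- We construct tight pseudo-valid cuts. Above a threshold that is polynomial in $n$ and the largest basis determinant, we determine exactly which grid spacings admit tight cuts for all cost vectors (Theorem 1).
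- On these grids, suitable sequences of pseudo-valid Gomory cuts converge geometrically for every right-hand side, and they become tight after finitely many cuts for almost every right-hand side (Theorem 2).
- For densities of bounded variation, we obtain an exponential tail bound on the number of cuts and a two-sided error bound for any fixed number of cuts (Corollary 1). The exponential decay cannot be improved in general (Proposition 2).
- For a deterministic rational mixed-integer program with finite value and continuous columns of full row rank, finitely many Gomory cuts yield an optimal solution unless the right-hand side lies in an explicit null set (Theorem 3).

Section 2 describes the model and the cuts. Section 3 constructs tight cuts, and Section 4 derives them by Gomory cuts. Section 5 gives examples that mark the limits of the results, and Section 6 concludes. Auxiliary lemmas are proved in the appendix.

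## 2. Problem Definition and Solution Approach

### 2.1. Problem Definition

We consider the problem $\min_{x\in X}\{c^\top x+Q(Tx)\}$, where

$$Q(z):=\mathbb E_\omega[v(\omega-z)],\qquad v(s):=\min_y\{q^\top y: Wy=s,\ y\in Y\},\qquad z,s\in\mathbb R^m. \tag{1}$$

Here, $Y:=\mathbb M\cap\mathbb R^n_+$ and $\mathbb M:=\mathbb Z^p\times\mathbb R^{n-p}$. The subscripts $I$ and $C$ refer to the integer and continuous variables, $W_j$ is the $j$th column of $W$, and $v_{LP}$ is the value function of the LP-relaxation. We write $e_i$ for a unit vector and $e$ for the all-one vector.

**Assumption 1.**

- The matrix $W$ is integer and the vector $q$ is rational.
- For every $s\in\mathbb R^m$, some $y\in Y$ satisfies $Wy=s$ (complete recourse).
- The set $\Lambda:=\{\lambda:W^\top\lambda\le q\}$ is nonempty (sufficiently expensive recourse).
- The random vector $\omega$ has a finite mean.

Complete recourse implies that $\Lambda$ is bounded. It also implies that $W_C$ has rank $m$, because countably many proper affine subspaces cannot cover $\mathbb R^m$. Hence, $\{\mu:W_C^\top\mu\le q_C\}$ is a nonempty pointed rational polyhedron. Let $\mathcal V$ be its vertex set, and let $\mathcal R$ contain one integer generator of each extreme ray. Eliminating the continuous variables by LP duality (Benders 1962) gives

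$$v(s)=\min_{y_I\in\mathbb Z^p_+}\Big\{q_I^\top y_I+\max_{\mu\in\mathcal V}\mu^\top(s-W_Iy_I):\ r^\top(s-W_Iy_I)\le0,\ r\in\mathcal R\Big\}. \tag{2}$$

The minimum is attained, because the objective is bounded below and takes its values in finitely many arithmetic progressions.

### 2.2. Solution Approach: Iterated Pseudo-Valid Gomory Cuts

Fix $\alpha\in\mathbb R^m$ and a positive integer $\beta$. We call $\alpha+\beta\mathbb Z^m$ the *grid*. The following notions are those of Romeijnders and van der Laan (2020), with equal spacing in all coordinates.

**Definition 1.** An *affine cutting plane approximation* is a function

$$\hat v(\omega,z)=\min_y\{q^\top y: Wy=\omega-z,\ \hat W(\omega)y\ge\hat h(\omega)-\hat T(\omega)z,\ y\in\mathbb R^n_+\}.$$

Its cuts are *pseudo-valid* if, for every $\omega$ and every grid point $z$, they hold for all $y\in Y$ with $Wy=\omega-z$. They are *tight at $\omega$* if, in addition, $\hat v(\omega,z)=v(\omega-z)$ for every grid point $z$.

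The function $\hat v(\omega,\cdot)$ is convex. For pseudo-valid cuts, $\hat v(\omega,z)$ therefore lies between $v_{LP}(\omega-z)$ and the largest value of $v(\omega-z')$ over the corners $z'$ of a grid cell containing $z$.

We write Gomory cuts in mixed-integer rounding form.

**Definition 2.** Let $P\subset\mathbb R^n$ be convex and let $a:\mathbb R^n\to\mathbb R^d$ be affine. An *integer form* with *direction* $\pi\in\mathbb Z^d$ is a function $\chi(y)=\pi^\top a(y)+\pi_0$ with $\pi_0\in\mathbb Z$. Suppose that $w$ is an affine function, $\phi\in[0,1)$, and

$$w\ge0\quad\text{and}\quad \chi\le w+\phi\qquad\text{on }P.$$

Then $(1-\phi)\chi\le w$ is a *Gomory cut* for $(P,a)$. A *Gomory sequence* for $(P,a)$ is a sequence $P=P_0\supset P_1\supset\cdots$ in which $P_{k+1}$ arises from $P_k$ by adding one Gomory cut for $(P_k,a)$. The trivial cut $0\le0$ is allowed.

A Gomory cut holds at every point of $P$ at which $\chi$ is integer. This is clear if $\chi\le0$, and if $\chi\ge1$, then $w\ge\chi-\phi\ge(1-\phi)\chi$. For $\phi>0$ and the slack $w':=w+\phi-\chi$, the cut reads $w/(1-\phi)+w'/\phi\ge1$, which is Gomory's mixed-integer cut for the row $\chi-w+w'=\phi$. See Nemhauser and Wolsey (1990) for the equivalence with split cuts. Ordinary Gomory cuts correspond to $a(y)=y_I$.

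**Definition 3.** Let $s:=\omega-\alpha$. A *pseudo-valid Gomory sequence* for $\omega$ is a Gomory sequence for

$$P=\mathbb R^n_+,\qquad a(y)=\big(y_I,\ (Wy-s)/\beta\big). \tag{3}$$

It defines $\hat v_k(\omega,z):=\min\{q^\top y:Wy=\omega-z,\ y\in P_k\}$. If the sequence depends measurably on $\omega$, then $\hat Q_k(z):=\mathbb E_\omega[\hat v_k(\omega,z)]$.

These cuts do not depend on $z$. They are pseudo-valid, because $a(y)$ is integer on

$$Y_\beta(s):=\{y\in Y: Wy\in s+\beta\mathbb Z^m\},$$

which is the union of the second-stage feasible regions over the grid.

**Example 1.** Let $B$ be a basis matrix whose $i$th basic variable is integer, and suppose that $\beta e_i^\top B^{-1}$ is an integer vector. Put $\bar w^\top:=e_i^\top B^{-1}W$, and let $\phi$ be the fractional part of $e_i^\top B^{-1}s$. For any integers $k_j$, the function $\chi(y)=\phi-\bar w^\top y+\sum_{j\le p}k_jy_j$ is an integer form for (3). Choose $k_j$ by rounding $\bar w_j$ in the better direction, and let $w$ collect the linear terms of $\chi$ with positive coefficients. For $\phi>0$, this gives inequality (20) of Romeijnders and van der Laan (2020). Definition 3 also permits other aggregations of the rows and the reuse of earlier cuts.

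## 3. Tight Pseudo-Valid Cutting Planes for General MISPs

Two numbers determine which grids can be used.

**Definition 4.** For a basis matrix $B$ of $W$, let $d_B$ be the least positive integer for which $d_BB^{-1}$ is integer, and put $\Delta:=\max_Bd_B$. Let $\delta$ be the least positive integer such that $\delta e_i^\top B^{-1}$ is integer whenever the $i$th basic variable of a basis $B$ is an integer variable. The spacing $\beta$ is *admissible* if

$$\delta\text{ divides }\beta\qquad\text{and}\qquad\beta\ge n^4\Delta^2.$$

Since $d_B$ divides $\det B$, the number $\Delta$ is at most the largest absolute basis determinant. The least admissible spacing is smaller than $\delta+n^4\Delta^2$.

We use one cut for each member of the set $\mathcal F$ of nonempty faces of $\Lambda$. For $F\in\mathcal F$ and $j=1,\dots,n$, choose a vertex of $F$ that maximizes $q_j-W_j^\top\lambda$ over $F$. Let $\lambda^F$ be the average of these $n$ vertices, and put $\bar q^F:=q-W^\top\lambda^F\ge0$. Then $\lambda^F$ is rational and

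$$q_j-W_j^\top\lambda\le n\,\bar q^F_j,\qquad\lambda\in F,\ j=1,\dots,n. \tag{4}$$

Define

$$\psi^F(s):=\inf\{(\bar q^F)^\top y: y\in Y_\beta(s)\}.$$

This function is periodic with respect to $\beta\mathbb Z^m$. Reducing the components of $y$ modulo $\beta$ shows that $0\le\psi^F\le\beta\|\bar q^F\|_1$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $\beta$ is admissible, then*

$$v(s)=\max_{F\in\mathcal F}\{(\lambda^F)^\top s+\psi^F(s)\},\qquad s\in\mathbb R^m. \tag{5}$$

*For every $\alpha$, the cuts*

$$(\bar q^F)^\top y\ge\psi^F(\omega-\alpha),\qquad F\in\mathcal F, \tag{6}$$

*are pseudo-valid and tight at every $\omega\in\mathbb R^m$.*

*(ii) If $\delta$ does not divide $\beta$, then there exist a cost vector $q\in\{0,1\}^n$ and a nonempty open set $U$ such that no affine cutting plane approximation is tight at any $\omega\in\alpha+U$.*

The function $v$ is known to be linear plus periodic deep inside each optimal basis cone (Gomory 1969, Romeijnders et al. 2016). The approximations of van der Laan and Romeijnders (2021) take the maximum of these expressions. Formula (5) adds one term for each higher-dimensional face of $\Lambda$ and thereby becomes exact everywhere. The idea of dualizing equations while retaining them as congruences appears in Bell and Shapiro (1977). In (5), a single modulus and a single finite list of multipliers serve all right-hand sides.

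The proof is given in Section 3.2, after two preliminary lemmas.

### 3.1. Properties of Optimal Second-Stage Solutions

A *circuit* is a nonzero vector in the kernel of $W$ with inclusion-minimal support and coprime integer entries. A vector $g$ *conforms* to $\xi$ if each nonzero $g_j$ has the same sign as $\xi_j$, so that in particular $\xi_j\ne0$. The first lemma is a version of the proximity argument of Cook et al. (1986).

**Lemma 1.** *Let $W$ be an integer matrix of rank $m$.*

*(i) Every circuit $h$ satisfies $\|h\|_\infty\le\Delta$.*

*(ii) Every $\xi$ with $W\xi=0$ is a nonnegative combination of at most $n$ circuits that conform to $\xi$.*

*(iii) If $v(s)$ is finite, then $0\le v(s)-v_{LP}(s)\le n\Delta\|q\|_1$.*

The second lemma explains the choice of $\lambda^F$. By (4), a variable can be increased along a circuit at no more than $n$ times its own reduced cost.

**Lemma 2.** *Under Assumption 1, let $y^*$ be optimal for $v(s)$, and put $J:=\{j:y_j^*<n\Delta\}$.*

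*(i) Every $y\in\mathbb M$ with $Wy=s$ and $y_J\ge0$ satisfies $q^\top y\ge q^\top y^*$.*

*(ii) The face $F:=\{\lambda\in\Lambda:W_j^\top\lambda=q_j\text{ for }j\notin J\}$ is nonempty.*

*(iii) For each $j\in J$, there is a circuit $h^j$ with $h^j_J\ge0$, $h^j_j\ge1$, and $(\bar q^F)^\top h^j\le n\,\bar q^F_jh^j_j$.*

### 3.2. Proof of Tightness

**Proof of Theorem 1(i).** Every $y\in Y$ with $Wy=s$ satisfies $q^\top y=(\lambda^F)^\top s+(\bar q^F)^\top y$ and belongs to $Y_\beta(s)$. This proves "$\ge$" in (5).

For the converse, take $y^*$, $J$, $F$, and $h^j$ from Lemma 2, and write $\bar q:=\bar q^F$. Thus, $\bar q\ge0$, and $\bar q_j=0$ for $j\notin J$. It suffices to prove

$$\bar q^\top y\ge\bar q^\top y^*,\qquad y\in Y_\beta(s). \tag{7}$$

Fix such a $y$, and put $\xi:=y-y^*$ and $l:=W\xi\in\beta\mathbb Z^m$. We subtract from $y$ a vector $g\in\mathbb M$ with $Wg=l$, and then restore nonnegativity on $J$ at a cost of at most $\bar q^\top g$.

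*Decomposition.* The solutions of $Wg=l$ that conform to $\xi$ form a pointed polyhedron of dimension at most $n-1$. Hence,

$$\xi=g^0+\sum_{i=1}^n\nu_ig^i,$$

where $g^0$ is a recession direction, $g^1,\dots,g^n$ are vertices, and $\nu$ is a probability vector. We may assume that $\nu_1\ge1/n$.

Each vertex $g^i$ is the basic solution of $Wg=l$ for some basis $B_i$. With $d_i:=d_{B_i}\le\Delta$, we have $g^i\in(\beta/d_i)\mathbb Z^n$. In particular, its nonzero entries have absolute value at least $\beta/\Delta$. Moreover, $g^i\in\mathbb M$, because $\delta$ divides $\beta$.

Call $i\ge1$ *bad* if $g^i_j<0$ for some $j\in J$. In that case $\xi_j<0$, and conformity gives

$$\nu_i\beta/\Delta\le\nu_i|g^i_j|\le|\xi_j|\le y_j^*<n\Delta.$$

Thus, $\nu_i<n\Delta^2/\beta\le1/n$. In particular, the index $1$ is not bad.

*Rounding.* Put $\nu_1':=\nu_1$, and put $\nu_i':=0$ for bad $i$. For all other $i$, round $\nu_i$ down to a multiple $\nu_i'$ of $d_1d_i/\beta$. The lost weight $\sigma:=1-\sum_i\nu_i'$ satisfies $0\le\sigma\le(n-1)n\Delta^2/\beta$. Define

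$$g:=g^1+\sum_{i=2}^n\nu_i'(g^i-g^1)=\sum_{i=1}^n\nu_i'g^i+\sigma g^1.$$

By the first expression, $Wg=l$ and $g\in\mathbb M$. Every $g^i$ that occurs with positive weight in the second expression is nonnegative on $J$. Therefore,

$$\bar q^\top g\ge\tfrac1n\,\bar q^\top g^1\ge0. \tag{8}$$

For $j\in J$, conformity gives $\sum_i\nu_i'g^i_j\le\xi_j^+\le y_j$, so that $y_j-g_j\ge-\sigma g^1_j$.

*Repair.* Let $J_1:=\{j\in J:g_j^1>0\}$, and define

$$h:=\sum_{j\in J_1}\big\lceil\sigma g_j^1/h_j^j\big\rceil\,h^j,\qquad y':=y-g+h.$$

Then $y'\in\mathbb M$, $Wy'=s$, and $y'_J\ge0$. For $j\in J_1$, we have $h^j_j\le\Delta\le g_j^1\Delta^2/\beta$. By Lemma 2(iii), admissibility, and (8),

$$\bar q^\top h\le n\sum_{j\in J_1}\bar q_j(\sigma g_j^1+h_j^j)\le n\Big(\sigma+\frac{\Delta^2}{\beta}\Big)\bar q^\top g^1\le\frac{n^3\Delta^2}{\beta}\,\bar q^\top g^1\le\bar q^\top g.$$

Consequently, $\bar q^\top y\ge\bar q^\top y'$. Since $Wy'=Wy^*$, Lemma 2(i) gives $\bar q^\top y'\ge\bar q^\top y^*$. This proves (7) and hence (5).

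The cuts (6) hold on $Y_\beta(\omega-\alpha)$, so they are pseudo-valid. At a grid point $z$, periodicity gives $\psi^F(\omega-\alpha)=\psi^F(\omega-z)$. Thus, (5), (6), and $Wy=\omega-z$ imply $q^\top y\ge v(\omega-z)$. $\square$

**Proof of Theorem 1(ii).** There exist a basis $B$, an index $i$ of an integer basic variable, and $l\in\beta\mathbb Z^m$ with $e_i^\top B^{-1}l\notin\mathbb Z$. Give cost zero to the variables in $B$ and cost one to all others. Choose $y^0\in\mathbb Z^m_+$ with $y^0+d_BB^{-1}l\ge0$. For $\zeta>0$, define

$$U:=\{By^0+W_Cu: u>0,\ \|u\|_1<\zeta\}.$$

This set is open, because $W_C$ has rank $m$. For $s\in U$, both $v(s)$ and $v(s+d_Bl)$ are smaller than $\zeta$.

Any $y\in Y$ with $Wy=s+l$ satisfies $y_{B_i}+e_i^\top B^{-1}Ny_N=e_i^\top B^{-1}(s+l)$, where $N$ contains the nonbasic columns. As $\zeta\to0$, the right-hand side stays bounded away from $\mathbb Z$, uniformly over $s\in U$. Hence, $q^\top y=\|y_N\|_1$ stays bounded away from zero. For small $\zeta$, we obtain $v(s+l)>\max\{v(s),v(s+d_Bl)\}$. No convex function agrees with $v$ at these three collinear points. $\square$

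## 4. Tightness of Pseudo-Valid Gomory Cuts

The number of Gomory cuts needed depends on how close the right-hand side is to a degenerate one. For a positive integer $D$, define

$$\varepsilon_D(s):=\min\big\{\operatorname{dist}\big(D(\mu-\mu')^\top s,\mathbb Z\big):\ \mu,\mu'\in\mathcal V,\ \mu\ne\mu'\big\},$$

with $\varepsilon_D:=1/2$ if $|\mathcal V|=1$. The zero set of $\varepsilon_D$ consists of finitely many families of equally spaced parallel hyperplanes.

We first state the results. Their proofs follow in Section 4.3.

**Theorem 2.** *Let Assumption 1 hold and let $\beta$ be admissible. There exist $C>0$, $\rho\in(0,1)$, and a positive integer $D$, depending only on $W$, $q$, $p$, and $\beta$, with the following property. For all $\alpha$ and $\omega$, there is a pseudo-valid Gomory sequence, with coefficients that are Borel functions of $\omega-\alpha$, such that*

$$0\le v(\omega-z)-\hat v_k(\omega,z)\le\big(C\rho^k-\varepsilon_D(\omega-\alpha)\big)^+,\qquad k\ge0,\ z\in\alpha+\beta\mathbb Z^m. \tag{9}$$

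Let $K(\omega)$ be the least $k$ for which the first $k$ cuts are tight at $\omega$, with $K(\omega):=\infty$ if there is none. For a density $f$, put

$$\tau(f):=\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot\,|\,\omega_{-i})\big],$$

where $|\Delta|f_i(\cdot\,|\,\omega_{-i})$ denotes the total variation of the conditional density of $\omega_i$ given the other components.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\omega$ has a density $f$. Then $K(\omega)<\infty$ almost surely. If $\tau(f)<\infty$, then for all $k\ge0$,*

$$\mathbb P\{K(\omega)>k\}\le C'(1+\tau(f))\rho^k\qquad\text{and}\qquad\|Q-\hat Q_k\|_\infty\le C'\big(\tau(f)+\rho^k\big),$$

*where $C'$ depends only on $W$, $q$, $p$, and $\beta$.*

The next result concerns a single mixed-integer program. It needs neither a grid nor complete recourse.

**Theorem 3.** *Let $W$ be integer, $q$ rational, $\Lambda$ nonempty, and $W_C$ of rank $m$. There exist $C>0$ and a positive integer $D$, depending only on $W$, $q$, and $p$, with the following property. If $v(s)$ is finite and $\varepsilon_D(s)>0$, then a sequence of at most $C\log(1/\varepsilon_D(s))$ ordinary Gomory cuts raises the value of the LP-relaxation to $v(s)$. Moreover, every optimal solution of the final LP with lexicographically smallest $y_I$ is optimal for $v(s)$.*

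The idea is the following. By (2), the scaled optimal value lies in one of finitely many translates of $\mathbb Z$, one for each $\mu\in\mathcal V$. If $\varepsilon_D(s)>0$, then these translates are distinct. Only one of them is relevant once the LP bound is close to the optimal value, and a rounding step with respect to that translate closes the remaining gap.

### 4.1. Lifting Pure Integer Derivations

We use the theorem of Cook et al. (1986) that for every integer matrix $A$ there is a number $r_A$ such that, for every integer vector $b$, the $r_A$th Chvátal closure of $\{u:Au\le b\}$ equals its integer hull. See also Schrijver (1986, theorem 23.4).

The next lemma repeats this derivation when the inequalities hold only up to an error $\theta$. Extending cuts from a face by rotation is a standard device (Cook et al. 1990, Del Pia and Weismantel 2012). What matters here is that the constants depend on neither $b$ nor $\theta$.

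**Lemma 3.** *For every integer matrix $A$ with $d$ columns, there exist an integer matrix $\bar A$, numbers $\bar L$ and $\bar M$, and a finite set $\Sigma\subset\mathbb Z^d$ with the following property. Suppose that $b$ is an integer vector, $\theta$ is an affine function, and*

$$\theta\ge0\quad\text{and}\quad Aa(y)\le b+\theta(y)e\qquad\text{on }P.$$

*Then at most $\bar L$ Gomory cuts with directions in $\Sigma$ yield*

$$\bar Aa(y)\le\bar b+\bar M\theta(y)e,$$

*where $\bar b$ is integer and $\{u:\bar Au\le\bar b\}=\operatorname{conv}\{u\in\mathbb Z^d:Au\le b\}$.*

### 4.2. Closing the Integrality Gap

**Proposition 1.** *Let $\pi^i\in\mathbb Z^d$, $i\in V\cup R$, where $V\ne\emptyset$ and $R$ are disjoint finite sets. There exist integers $L\ge1$ and $M\ge2$, depending only on these vectors, with the following property. Let $b_i\in\mathbb R$ be such that*

$$\gamma:=\inf_{u\in\mathbb Z^d}\Big\{\max_{i\in V}\big((\pi^i)^\top u+b_i\big):\ (\pi^i)^\top u+b_i\le0,\ i\in R\Big\}$$

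*is finite. Let $\varepsilon\in[0,1]$ satisfy $\operatorname{dist}(b_i-b_j,\mathbb Z)\ge\varepsilon$ for all distinct $i,j\in V$. Suppose that $t$ is an affine function, $\Gamma\ge1$, and on $P$,*

$$t\ge(\pi^i)^\top a+b_i\ \ (i\in V),\qquad0\ge(\pi^i)^\top a+b_i\ \ (i\in R),\qquad t\ge\gamma-\Gamma+1. \tag{10}$$

*Then, with $\varrho:=1-1/(M\Gamma)$, there is a Gomory sequence for $(P,a)$ such that*

$$t\ge\gamma-(\Gamma\varrho^k-\varepsilon)^+\quad\text{on }P_{kL},\qquad k\ge0. \tag{11}$$

**Proof.** Subtracting $\gamma$ from $t$ and from $b_i$, $i\in V$, we may assume that $\gamma=0$. The infimum is attained, because the objective takes its values in finitely many translates of $\mathbb Z$. Hence, some index in $V$, which we call $0$, has $b_0\in\mathbb Z$. It follows that $b_i-\lfloor b_i\rfloor\ge\varepsilon$ for $i\in V\setminus\{0\}$. Define

$$\chi_0(u):=(\pi^0)^\top u+b_0,\qquad\chi_i(u):=\begin{cases}(\pi^i)^\top u+\lfloor b_i\rfloor+1,&i\in V\setminus\{0\},\\(\pi^i)^\top u+\lceil b_i\rceil,&i\in R.\end{cases}$$

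On $P$, we evaluate these functions at $u=a(y)$.

If $u\in\mathbb Z^d$ satisfies $\chi_i(u)\le0$ for all $i\ne0$, then $u$ is feasible in the definition of $\gamma$, and all terms of the maximum with $i\ne0$ are negative. Since $\gamma=0$, we conclude that

$$u\in\mathbb Z^d\ \text{ and }\ \chi_i(u)\le0\text{ for all }i\ne0\quad\Longrightarrow\quad\chi_0(u)\ge0. \tag{12}$$

We prove (11) by induction. The case $k=0$ follows from (10). Assume that (11) holds for $k$, and put

$$g:=\Gamma\varrho^k-\varepsilon,\qquad\eta:=\varrho^k,\qquad\kappa:=\eta/M.$$

If $g\le0$, then we add trivial cuts. Otherwise, $t+g\ge0$ on $P_{kL}$, and

$$0<\eta\le\min\{1,g+\varepsilon\},\qquad g-\kappa=\Gamma\varrho^{k+1}-\varepsilon.$$

It remains to derive $t\ge-(g-\kappa)^+$ with a bounded number of cuts.

*Step 1: Rounding all rows except row $0$.* For $i\in V\setminus\{0\}$, (10) gives

$$\chi_i\le t+1-\varepsilon\le(t+g)+(1-\eta).$$

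The Gomory cut with $w=t+g$ and $\phi=1-\eta$ is $\chi_i\le\theta$, where $\theta:=(t+g)/\eta\ge0$. For $i\in R$, the cut with $w=0$ and $\phi=\lceil b_i\rceil-b_i$ gives $\chi_i\le0\le\theta$.

*Step 2: Lifting implication (12).* Apply Lemma 3 to the system $\chi_i(u)\le0$, $i\ne0$. We obtain $\bar Aa\le\bar b+\bar M\theta e$.

Suppose first that $\{u:\bar Au\le\bar b\}$ is empty. By Farkas' lemma, some extreme ray of $\{\nu\ge0:\bar A^\top\nu=0\}$ has a primitive integer generator $\nu$ with $\nu^\top\bar b\le-1$. This gives $\bar M\|\nu\|_1\theta\ge1$.

Otherwise, (12) and LP duality give a vertex $\nu$ of $\{\nu\ge0:\bar A^\top\nu=-\pi^0\}$ with $\nu^\top\bar b\le b_0$. This gives $\chi_0+\bar M\|\nu\|_1\theta\ge0$.

Over all choices of the index $0$, only finitely many values $\bar M\|\nu\|_1$ can occur, and they depend only on the vectors $\pi^i$. We define $M\ge2$ as an integer upper bound on them. In the first case, $M\theta\ge1$ means $t\ge-g+\kappa$, and we are done. In the second case,

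$$t+g+\kappa\chi_0\ge0. \tag{13}$$

*Step 3: Rounding row $0$.* Recall that $t\ge\chi_0$. If $g\ge1+\kappa$, then (13) already gives $t\ge-g/(1+\kappa)\ge-g+\kappa$. Otherwise, take

$$\chi:=\chi_0+1,\qquad w:=\frac{t+g+\kappa\chi_0}{1+\kappa},\qquad\phi:=1-\frac g{1+\kappa}\in(0,1).$$

Then $w\ge0$ by (13), and $\chi\le w+\phi$ because $t\ge\chi_0$. The corresponding Gomory cut simplifies to

$$t\ge(g-\kappa)\chi_0. \tag{14}$$

Consider any point that remains after this cut.

- If $\chi_0\ge0$, then $t\ge\chi_0\ge0$.
- If $-1\le\chi_0\le0$, then (14) gives $t\ge-(g-\kappa)^+$.
- If $\chi_0\le-1$, then (13) gives $t\ge-g+\kappa$.

We have used at most $|V|+|R|+\bar L$ cuts. Let $L$ be the maximum of this number over the choices of the index $0$, and pad with trivial cuts. $\square$

### 4.3. Proofs of the Main Results

**Proof of Theorem 2.** Let $D$ be a common denominator of $q$, of all $\mu\in\mathcal V$, and of all $\lambda^F$. Put $s:=\omega-\alpha$, take $(P,a)$ from (3), and write $a(y)=(y_I,l)$, so that $W_Cy_C=s+\beta l-W_Iy_I$.

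Fix $F\in\mathcal F$, and put $t(y):=D(\bar q^F)^\top y$. On $P=\mathbb R^n_+$, we have

$$\begin{aligned}t&\ge D(q_I-W_I^\top\mu)^\top y_I+D\beta(\mu-\lambda^F)^\top l+D(\mu-\lambda^F)^\top s,&&\mu\in\mathcal V,\\0&\ge-r^\top W_Iy_I+\beta r^\top l+r^\top s,&&r\in\mathcal R,\\0&\ge-y_j,&&j\le p.\end{aligned}$$

These inequalities have the form (10), with integer vectors $\pi^i$ that do not depend on $s$. By LP duality as in (2), the associated number $\gamma$ equals $D\psi^F(s)$. The constant terms of two rows $\mu,\mu'\in\mathcal V$ differ by $D(\mu-\mu')^\top s$, so we may take $\varepsilon=\varepsilon_D(s)$. Since $t\ge0$ on $P$, the last inequality in (10) holds with $\Gamma:=1+D\beta\|\bar q^F\|_1$, which is independent of $s$.

Apply Proposition 1 to every face $F$, and interleave the resulting sequences, taking one cut from each in turn. A Gomory cut remains a Gomory cut when the underlying set shrinks, so the result is a pseudo-valid Gomory sequence. Because $\mathcal F$ is finite and $D\ge1$, there exist $C>0$ and $\rho\in(0,1)$, independent of $s$, such that

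$$(\bar q^F)^\top y\ge\psi^F(s)-\big(C\rho^k-\varepsilon_D(s)\big)^+,\qquad y\in P_k,\ F\in\mathcal F.$$

Let $z$ be a grid point and let $y\in P_k$ satisfy $Wy=\omega-z$. Add $(\lambda^F)^\top(\omega-z)$ to both sides, use $\psi^F(s)=\psi^F(\omega-z)$, and maximize over $F$. By (5), this proves the upper bound in (9). The lower bound follows from pseudo-validity.

Finally, $\psi^F$ is an infimum of countably many Borel functions. Every selection in the construction is made from a finite list and can be fixed by taking the first eligible element. All coefficients then arise from $s$ and $\psi^F(s)$ by arithmetic, rounding, and comparisons, so they are Borel. $\square$

**Remark 1.** The construction uses the values $\psi^F(s)$ to select cuts. However, all its directions lie in one finite set that is independent of $\alpha$ and $\omega$. By induction, $k$ rounds that each add all Gomory cuts with these directions imply the first $k$ cuts of our sequence. Thus, (9) also holds after $k$ such rounds, which require no knowledge of $\psi^F$.

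To pass from the grid to all of $\mathbb R^m$, we use a variant of theorem 2 of Romeijnders and van der Laan (2020) that tolerates an error on the grid.

**Lemma 4.** *Under Assumption 1, there is a constant $C_0$, depending only on $W$, $q$, and $\beta$, with the following property. If $\omega$ has a density $f$ with $\tau(f)<\infty$, and $\hat Q$ is a finite convex function with $|Q-\hat Q|\le\zeta$ on the grid, then $\|Q-\hat Q\|_\infty\le C_0\tau(f)+3\zeta$.*

**Proof of Corollary 1.** By (9), $K(\omega)>k$ implies $\varepsilon_D(\omega-\alpha)<C\rho^k$. The zero set of $\varepsilon_D$ has Lebesgue measure zero, so $K(\omega)<\infty$ almost surely.

Let $g:=D(\mu-\mu')$ for distinct $\mu,\mu'\in\mathcal V$. This is a nonzero integer vector, say with $g_i\ne0$. For fixed $\omega_{-i}$ and $\zeta>0$, the set of $\omega_i$ with $\operatorname{dist}(g^\top(\omega-\alpha),\mathbb Z)<\zeta$ has period one and measure at most $2\zeta$ per period. Every univariate density $\varphi$ satisfies

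$$\sum_{j\in\mathbb Z}\varphi(x+j)\le1+|\Delta|\varphi,$$

as follows by comparing $\varphi(x+j)$ with the average of $\varphi$ over $[x+j,x+j+1]$. Conditioning on $\omega_{-i}$ and summing over the pairs $\mu,\mu'$ gives

$$\mathbb P\{\varepsilon_D(\omega-\alpha)<\zeta\}\le2|\mathcal V|^2(1+\tau(f))\,\zeta.$$

This also holds if $|\mathcal V|=1$. Taking $\zeta=C\rho^k$ proves the tail bound.

The function $\hat Q_k$ is finite and convex, and (9) gives $|Q-\hat Q_k|\le C\rho^k$ on the grid. The error bound now follows from Lemma 4. $\square$

**Proof of Theorem 3.** Let $D$ be a common denominator of $q$ and of all $\mu\in\mathcal V$. Take $P=\{y\ge0:Wy=s\}$, $a(y)=y_I$, and $t(y)=Dq^\top y$. Use the rows

$$\pi^\mu=D(q_I-W_I^\top\mu),\qquad b_\mu=D\mu^\top s,\qquad\mu\in V:=\mathcal V,$$

and let $R$ index the constraints of (2), including $y_I\ge0$. Then $\gamma=Dv(s)$. By Lemma 1(iii), (10) holds with $\Gamma=1+Dn\Delta\|q\|_1$. Proposition 1 with $\varepsilon=\varepsilon_D(s)\le1/2$ yields $t\ge\gamma$ after $O(\log(1/\varepsilon_D(s)))$ cuts.

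Now put $w:=t-\gamma\ge0$. One Gomory cut per row gives

$$(\pi^i)^\top y_I\le\lfloor\gamma-b_i\rfloor+\theta\quad(i\in V),\qquad(\pi^i)^\top y_I\le\lfloor-b_i\rfloor+\theta\quad(i\in R),$$

where $\theta$ is a sufficiently large multiple of $w$. For $\theta=0$, the integer solutions of this system are exactly the integer parts of the optimal solutions of $v(s)$. Let $H\subset\mathbb R^p_+$ be their convex hull.

By Lemma 3, a bounded number of further cuts forces $y_I\in H$ whenever $t=\gamma$. No optimal mixed-integer solution has been removed, so the optimal face of the final LP projects exactly onto $H$. The lexicographically smallest point of the polyhedron $H$ is a vertex and is therefore integer. $\square$

## 5. Examples

### 5.1. A Lower Bound on the Number of Gomory Cuts

We turn the example of Cook et al. (1990) into the recourse model

$$v(s)=\min\{t:\ t+y_1\ge s_1,\ \ t+y_2\ge s_2,\ \ t-y_1-y_2\ge s_3,\ \ y\in\mathbb Z^2_+,\ t\ge0\}. \tag{15}$$

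After adding continuous surplus variables, its data satisfy Assumption 1. Put $s^*:=(1,1,-1)$. The following proof tracks the height of a pyramid, as Conforti et al. (2015) do for a pure integer example.

**Proposition 2.** *For model (15), every $\beta$, and every pseudo-valid Gomory sequence,*

$$v(\omega-\alpha)-\hat v_k(\omega,\alpha)\ge\tfrac23\,2^{-k}-2\|\omega-\alpha-s^*\|_\infty. \tag{16}$$

*In particular, no finite number of these cuts is tight at $\omega=\alpha+s^*$. If $\omega$ has a finite mean and a density that is bounded away from zero near $\alpha+s^*$, then there is a constant $c_0>0$ such that, for every measurable choice of sequences and all $k$,*

$$\mathbb P\{K(\omega)>k\}\ge c_0\,8^{-k}\qquad\text{and}\qquad Q(\alpha)-\hat Q_k(\alpha)\ge c_0\,16^{-k}.$$

**Proof.** Put $s:=\omega-\alpha$ and $\zeta:=\|s-s^*\|_\infty$. At $s^*$, a solution with $t<1$ would need $y_1,y_2\ge1$ and $y_1+y_2<2$. Hence, $v(s^*)\ge1$, and thus $v(s)\ge1-\zeta$.

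At $z=\alpha$, the surplus variables are affine functions of $(y,t)$, and every integer form reduces to $\pi_1y_1+\pi_2y_2+\pi_0$. The three *base points* $(0,0,1+\zeta)$, $(2,0,1+\zeta)$, and $(0,2,1+\zeta)$ are feasible in (15), so they satisfy all cuts. Call $(\tfrac23,\tfrac23,1+\zeta-h)$ the *apex of depth $h$*. The LP-relaxation contains the apex of depth $2/3$.

Suppose that the current relaxation contains the apex of depth $h$. Combine it, with weight $3/4$, with each base point. This gives three points with $t=1+\zeta-3h/4$ and $y$ equal to $(\tfrac12,\tfrac12)$, $(1,\tfrac12)$, and $(\tfrac12,1)$. By parity, every integer form is integer at one of them, and that point satisfies the next cut. Combining it, with weight $2/3$, with the other two base points, each with weight $1/6$, gives the apex of depth $h/2$.

Thus, $\hat v_k(\omega,\alpha)\le1+\zeta-\tfrac23\,2^{-k}$, which proves (16). If $\zeta\le2^{-k}/6$, then the gap is at least $2^{-k}/3$. This event has probability at least a constant times $8^{-k}$, and the gap is nonnegative for all other $\omega$. $\square$

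Hence, the exceptional set in Theorem 2 cannot be removed, and the decay in $k$ in Corollary 1 is best possible up to the value of $\rho$.

### 5.2. Two Knapsack Models

**Example 2.** Divisibility alone is not sufficient in Theorem 1. Let

$$v(s)=\min\{u:6y_1+10y_2+15y_3-u=s,\ y\in\mathbb Z^3_+,\ u\ge0\}.$$

Here, $\delta=30$. The numbers $0$, $30$, and $59$ are nonnegative integer combinations of $6$, $10$, and $15$, but $29$ is not. For $s\in(28,29)$, we therefore have $v(s-30)=v(s)=30-s$ and $v(s+30)=29-s$. These values violate convexity, so no cuts are tight at $\omega=\alpha+s$ when $\beta=30$.

**Example 3.** The vertices of $\Lambda$ are not sufficient in (5). Take integer variables with columns $2,-2,5,-5$ and costs $1,1,10,10$, and continuous variables with columns $1,-1$ and costs $100$. Then $\Lambda=[-\tfrac12,\tfrac12]$, $\delta=10$, and $v(1)=12$. For admissible $\beta$, both vertices of $\Lambda$ have $\psi^F(1)=7.5$. Their terms in (5) equal $8$ and $7$, so the maximum is attained only by the face $F=\Lambda$.

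## 6. Discussion

Under Assumption 1, the tightness hypothesis of Romeijnders and van der Laan (2020) can always be met by choosing an admissible grid. If the right-hand side has a density, then it can be met almost surely by finitely many Gomory cuts. The failure of finite convergence discovered by Cook et al. (1990) is thus confined to degenerate right-hand sides.

The results also give an exact reformulation. Suppose that $Tx$ is integer for all $x\in X$. Then $\beta^m$ grids cover all possible values of $Tx$. On each of them, the MISP has the same objective as a model with continuous recourse. This holds for any distribution with a finite mean if the cuts (6) are used, and for any such distribution with a density if Gomory cuts are used.

Our results are structural, and they do not give an efficient algorithm. The number $\delta$ can be very large, and the constants in Section 4 depend on the Chvátal ranks of matrices derived from $W$ and $q$. We prove that suitable cut sequences exist and that complete rounds of cuts are at least as strong. We do not prove that Gomory's original rule of cutting from rows of the optimal tableau terminates almost surely. Whether a simple tableau rule has this property remains open, as does the smallest threshold that can replace $n^4\Delta^2$.

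## Appendix

**Proof of Lemma 1.** (i) Let $h_j\ne0$. The other columns in the support of $h$ are linearly independent, so they extend to a basis $B$, and $B^{-1}W_j=-h_B/h_j$. Thus, $d_Bh/h_j$ is an integer vector. Since the entries of $h$ are coprime, $h_j$ divides $d_B$.

(ii) The kernel vectors that conform to $\xi$ form a pointed cone whose extreme rays are generated by circuits. The claim follows from Carathéodory's theorem.

(iii) Let $y^0\in Y$ and $y\ge0$ satisfy $Wy^0=Wy=s$. Write $y-y^0=\sum_i\nu_ih^i$ as in (ii). The vector $y':=y^0+\sum_i\lfloor\nu_i\rfloor h^i$ lies componentwise between $y^0$ and $y$. Hence, it is feasible for $v(s)$, and $\|y-y'\|_\infty\le n\Delta$. This gives $q^\top y\ge v(s)-n\Delta\|q\|_1$. $\square$

**Proof of Lemma 2.** (i) Write $y-y^*=\sum_i\nu_ih^i$ as in Lemma 1(ii). Split this sum into $\lfloor\nu_i\rfloor$ copies of each $h^i$ and the single remainder $\sum_i(\nu_i-\lfloor\nu_i\rfloor)h^i$. Each piece $h$ belongs to $\mathbb M$ and satisfies $Wh=0$ and $\|h\|_\infty\le n\Delta$. For $j\in J$, the number $y_j^*+h_j$ lies between $y_j^*$ and $y_j$, so it is nonnegative. For $j\notin J$, it is nonnegative because $y_j^*\ge n\Delta$. Thus, $y^*+h$ is feasible, and $q^\top h\ge0$. Summing over the pieces proves the claim.

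(ii) By (i), $q^\top\xi\ge0$ for every integer vector in the rational cone $\{\xi:W\xi=0,\ \xi_J\ge0\}$, and hence on the entire cone. The dual of minimizing $q^\top\xi$ over this cone is therefore feasible, and its feasible region is $F$.

(iii) Write $\bar q:=\bar q^F$. By LP duality and (4),

$$\min\{q^\top\xi:W\xi=0,\ \xi_J\ge0,\ \xi_j\ge1\}=\max_{\lambda\in F}\{q_j-W_j^\top\lambda\}\le n\bar q_j.$$

An optimal $\xi$ thus satisfies $\bar q^\top\xi=q^\top\xi\le n\bar q_j\xi_j$. Decompose $\xi$ into conforming circuits. Each of them has $h_J\ge0$, and hence $\bar q^\top h\ge0$. At least one circuit with $h_j>0$ must therefore satisfy $\bar q^\top h\le n\bar q_jh_j$. $\square$

**Proof of Lemma 3.** Let $A$ have $\ell$ rows. The Chvátal closure of $\{u:Au\le b\}$ is described by the inequalities $\nu^\top Au\le\lfloor\nu^\top b\rfloor$ with $\nu\in[0,1]^\ell$ and $A^\top\nu$ integer. Their normals form the finite set $\mathbb Z^d\cap A^\top[0,1]^\ell$, which does not depend on $b$.

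For each normal $\pi$, it suffices to use a vertex $\nu$ of $\{\nu\in[0,1]^\ell:A^\top\nu=\pi\}$ that minimizes $\nu^\top b$. Let $D_0$ be a common denominator of all vertices of these finitely many polytopes. The fractional part $\phi$ of $\nu^\top b$ is then at most $1-1/D_0$. On $P$, we have

$$\pi^\top a-\lfloor\nu^\top b\rfloor\le\ell\theta+\phi.$$

The Gomory cut with $w=\ell\theta$ implies $\pi^\top a\le\lfloor\nu^\top b\rfloor+D_0\ell\theta$.

One cut per normal therefore yields $A'a\le b'+\theta'e$, where $A'u\le b'$ describes the Chvátal closure, $A'$ is an integer matrix that depends only on $A$, the vector $b'$ is integer, and $\theta'=D_0\ell\theta$. The hypotheses of the lemma now hold for $(A',b',\theta')$. Repeating the argument $r_A$ times gives the result. $\square$

**Proof of Lemma 4.** A univariate function $\varphi$ of bounded variation satisfies $\int|\varphi(x+u)-\varphi(x)|\,dx\le|u|\,|\Delta|\varphi$. Shifting one coordinate at a time gives

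$$\int_{\mathbb R^m}|f(x+u)-f(x)|\,dx\le\|u\|_\infty\,\tau(f).$$

For every bounded measurable $G$, the function $z\mapsto\mathbb E_\omega[G(\omega-z)]$ is therefore Lipschitz in the maximum norm, with constant $\tau(f)\|G\|_\infty$.

We apply this to $G=v-v_{LP}$, which is bounded by Lemma 1(iii). We also apply it to the partial derivatives of $v_{LP}$, which exist almost everywhere and are bounded because $\Lambda$ is bounded. With $Q_{LP}(z):=\mathbb E_\omega[v_{LP}(\omega-z)]$, both $Q-Q_{LP}$ and $\nabla Q_{LP}$ thus have Lipschitz constants that are at most a constant times $\tau(f)$.

Fix a grid point $z^0$, and define the affine function $\ell(z):=Q(z^0)+\nabla Q_{LP}(z^0)^\top(z-z^0)$. Then $|Q-\ell|\le C_1\tau(f)$ on the cube $z^0+[-\beta,\beta]^m$, where $C_1$ depends only on $W$, $q$, and $\beta$.

Put $E:=C_1\tau(f)+\zeta$. The convex function $\Phi:=\hat Q-\ell$ satisfies $|\Phi|\le E$ at the center and the vertices of the cube, because these are grid points. Hence, $\Phi\le E$ on the cube, and also

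$$\Phi(z)\ge2\Phi(z^0)-\Phi(2z^0-z)\ge-3E.$$

It follows that $|Q-\hat Q|\le4C_1\tau(f)+3\zeta$ on the cube. These cubes cover $\mathbb R^m$. $\square$
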